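\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kie}{\mathcal{K}_\infty^e}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dist}{\mathbf{d}}

\title{Safety Under State Uncertainty:\\
A Direct Proof for Robust Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety-critical controller usually has to act on an estimate of the state. Nanayakkara, Ames and Tabuada showed that a continuous controller satisfying a Robust Control Barrier Function (R-CBF) inequality tolerates errors in this estimate. For solutions starting in a compact superlevel set strictly larger than the safe set, the safe set is asymptotically stable up to a first error threshold, and an inflated safe set is asymptotically stable up to a second. This paper gives a short, self-contained proof of their theorem. Both cases follow from one inequality, obtained by bounding the integral of a monotone function by its final value. The proof uses no Lyapunov theorem, comparison principle, tangency condition or smoothing, and it produces a class $\KL$ bound of the form $\kappa(s/(1+t))$ with a formula for $\kappa$.
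\end{abstract}

\section{Introduction}

A control system is safe when its state never leaves a prescribed set. Control Barrier Functions (CBFs) \cite{cbf} turn this requirement into an inequality on the input, and uncertainty is commonly handled by adding a margin to that inequality. A linear margin protects the safe set from small disturbances \cite{jankovic}, a quadratic margin protects an inflated set \cite{issf}, and a margin built from a known error bound protects against errors in the state estimate \cite{mrcbf}.

The Robust Control Barrier Functions (R-CBFs) of Nanayakkara, Ames and Tabuada \cite{rcbf} use a margin that can be chosen without knowing the error bound. Their main result \cite[Theorem 2]{rcbf} concerns a continuous controller evaluated at a state estimate, with initial states in a compact superlevel set of the barrier function. It gives asymptotic stability of the safe set for small errors, and of an inflated set for a further range of errors. The time-varying version in \cite[Theorem 1]{adapt} is proved by reference to \cite{rcbf}, and we know of no other proof.

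A differential inequality for the barrier function is easy to derive in this setting. The work lies in passing from it to asymptotic stability, and the literature offers two routes.

The first route, taken in \cite{rcbf}, is through Lyapunov theory. The problem is reduced to a theorem on actuation errors, and both that theorem and the reduction rest on a stability result of Xu, Tabuada, Grizzle and Ames \cite{xu}. In \cite{xu}, invariance comes from Nagumo's theorem, and stability comes from a Lyapunov theorem for sets combined with a smoothing result (see \cite{lsw} for these tools).

The second route compares the barrier function with the solution of a scalar differential equation. Konda, Ames and Coogan \cite{konda} develop it for barrier functions without Lipschitz assumptions, using minimal solutions. Comparison lemmas that give class $\KL$ bounds can be found in \cite{lsw,kellett}.

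This paper needs neither route. We keep two ingredients of the earlier work: 1) the pointwise estimate of the derivative of the barrier function from \cite{rcbf}; 2) the use of the barrier violation as a Lyapunov-like quantity from \cite{xu}. We then observe that, while a solution is outside the target set, the barrier function can only rise, so its guaranteed rate of increase can only fall. The rate guaranteed at time $t$ was therefore available throughout $[0,t]$, and one integration gives stability and convergence together.

The contribution is the resulting proof, which has the following advantages: 1) it treats the safe set and the inflated set at once, with no intermediate theorem on actuation errors; 2) it quotes no result from stability theory; 3) it applies directly to a merely continuous controller and a time-varying error. Its individual devices are classical. Last-exit arguments are standard for differential inequalities, and bounding a monotone integrand by its final value is the familiar way to obtain the $O(1/t)$ rate of a convex gradient flow. The existence of a class $\K$ bound between two positive definite functions is also standard (see \cite{kellett}), although we prove what we need.

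Section \ref{sct:prelims} fixes the setting and Section \ref{sct:main} contains the proof. Section \ref{sct:comparison} compares it with the original argument and with the constants obtained there.

\section{Preliminaries and Background}\label{sct:prelims}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm, $\dist(z,C)=\inf_{y\in C}\Vert z-y\Vert$ for the distance to a set, and $r_+=\max\{r,0\}$. The Lie derivatives of $h$ are $L_fh=\nabla h\cdot f$ and $L_gh=\nabla h\cdot g$. The class $\K$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at $0$, and $\Kie$ of the increasing homeomorphisms of $\R$ that vanish at $0$. A continuous function $b(s,t)$ is of class $\KL$ if it is of class $\K$ in $s$ and decreases to $0$ as $t\to\infty$.

We use two elementary facts about compact sets. First, the minimum or maximum of a jointly continuous function over a fixed compact set is continuous in the remaining variables. Second, continuous functions that decrease pointwise to $0$ on a compact set do so uniformly (Dini's theorem).

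\subsection{Background}

Let $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$ be locally Lipschitz, and let $k:\R^n\to\U\subseteq\R^m$ be a continuous controller. For an error bound $\delta\ge0$, the closed-loop system is:
\begin{equation}
    \dot x=f(x)+g(x)k(\hat x),\qquad \Vert\hat x(t)-x(t)\Vert\le\delta .
    \label{eq:cl}
\end{equation}
A \emph{solution} is a locally absolutely continuous curve $x:[0,T)\to\R^n$, with $T\le\infty$, that satisfies \eqref{eq:cl} almost everywhere for some estimate $\hat x$. We put $x_0=x(0)$. Every claim below concerns all solutions on their whole domains, so neither uniqueness nor forward completeness is assumed.

\begin{definition}
A set is \emph{forward invariant} if no solution leaves it after being in it. A compact set $C$ is \emph{asymptotically stable with a region of attraction containing} $\mathcal D\supseteq C$ if there is $b\in\KL$ such that every solution with $x_0\in\mathcal D$ satisfies, for all $t$:
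\[
    \dist(x(t),C)\le b(\dist(x_0,C),t).
\]
\end{definition}

Since $b(0,t)=0$, asymptotic stability implies forward invariance.

\subsection{Robust Control Barrier Functions}

Let $h:\R^n\to\R$ be continuously differentiable. For $\lambda\ge0$, put:
\[
    S_\lambda=\{z\in\R^n: h(z)\ge-\lambda\}.
\]
The safe set is $S=S_0$, which we assume to be non-empty.

\begin{definition}[\cite{rcbf}]
A \emph{robustness function} is a continuous $\rho:\R_{\ge0}\to\R_{\ge0}$ such that $\rho(0)=0$, the number $\varepsilon=\inf_{y>0}\rho(y)/y$ is positive, and:
\[
    \zeta(d)=\sup_{y\ge0}\,\big(yd-\rho(y)\big)
\]
is finite for all $d\ge0$. The controller $k$ \emph{satisfies an R-CBF inequality} if, for such a $\rho$ and some $\alpha\in\Kie$:
\begin{equation}
    L_fh(z)+L_gh(z)k(z)+\alpha(h(z))\ge\rho(\Vert L_gh(z)\Vert),\qquad\forall z\in\R^n .
    \label{eq:rcbf}
\end{equation}
\end{definition}

The function $\zeta$ is non-decreasing and non-negative. It vanishes on $[0,\varepsilon]$, because $\rho(y)\ge\varepsilon y$.

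\section{Main Result}\label{sct:main}

Fix $\beta>0$ such that $S_\beta$ is compact. As in \cite{rcbf}, the effect of the estimation error on the input is measured by:
\[
    \sigma(\delta)=\max\{\Vert k(z+e)-k(z)\Vert : z\in S_\beta,\ \Vert e\Vert\le\delta\}.
\]
Section \ref{sct:decay} proves one estimate, valid for every level $\xi\in[0,\beta)$ that is large enough compared with $\sigma(\delta)$. In Section \ref{sct:meas} we read off the theorem of \cite{rcbf} by taking $\xi=0$ and $\xi>0$.

\subsection{A Decay Estimate}\label{sct:decay}

\begin{theorem}\label{thm:decay}
Let $k$ be continuous and satisfy \eqref{eq:rcbf}, let $S_\beta$ be compact, and suppose that $0\le\xi<\beta$ and:
\begin{equation}
    \zeta(\sigma(\delta))\le-\alpha(-\xi).
    \label{eq:cond}
\end{equation}
Then there is $\kappa\in\K$ such that every solution of \eqref{eq:cl} with $x_0\in S_\beta$ stays in $S_\beta$ and satisfies, for all $t$:
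\begin{equation}
    \dist(x(t),S_\xi)\le\kappa\left(\frac{\dist(x_0,S_\xi)}{1+t}\right).
    \label{eq:KL}
\end{equation}
\end{theorem}

\begin{proof}
Define two continuous functions, each positive exactly outside $S_\xi$:
\[
    V(z)=-\xi-h(z),\qquad W(z)=\alpha(-\xi)-\alpha(h(z)).
\]

\emph{Step 1: the worst-case derivative.} The function:
\[
    F(z)=\min_{\Vert e\Vert\le\delta}\big(L_fh(z)+L_gh(z)k(z+e)\big)
\]
is continuous on $\R^n$. Along any solution, $h(x(t))$ is locally absolutely continuous, with derivative at least $F(x(t))$ almost everywhere. For $z\in S_\beta$:
\begin{equation}
    F(z)\ge-\alpha(h(z))+\rho(\Vert L_gh(z)\Vert)-\sigma(\delta)\Vert L_gh(z)\Vert\ge W(z).
    \label{eq:FW}
\end{equation}
The first inequality uses \eqref{eq:rcbf} and the definition of $\sigma$. The second uses the definition of $\zeta$ and \eqref{eq:cond}.

\emph{Step 2: no solution leaves $S_\lambda$ if $\xi<\lambda\le\beta$.} Suppose that a solution is in $S_\lambda$ at some time and outside it at a later time $t$. Let $\tau$ be the last time before $t$ at which it is in $S_\lambda$. Then $h(x(\tau))=-\lambda$, so $F(x(\tau))>0$ by \eqref{eq:FW}. By continuity, $F(x(\cdot))$ stays positive just after $\tau$. Hence $h(x(\cdot))>-\lambda$ there, contradicting the choice of $\tau$.

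\emph{Step 3: one integration.} Let $x_0\in S_\beta$. By Step 2 the solution stays in $S_\beta$. Suppose that $x(t)\notin S_\xi$. Then $h(x(\tau))\le h(x(t))$ for all $\tau\in[0,t]$. Indeed, otherwise we could choose $\lambda$ with $h(x(t))<-\lambda<\min\{h(x(\tau)),-\xi\}$, and the solution would leave $S_\lambda$, against Step 2. Since $\alpha$ is increasing, $F(x(\tau))\ge W(x(\tau))\ge W(x(t))$ on $[0,t]$. Integrating gives $h(x(t))-h(x_0)\ge t\,W(x(t))$, and so:
\begin{equation}
    V(x(t))+t\,W(x(t))\le V(x_0)\le\Lip\,\dist(x_0,S_\xi).
    \label{eq:key}
\end{equation}
Here $\Lip>0$ is a Lipschitz constant of $h$ on a ball containing $S_\beta$, and the last inequality holds because $V\le0$ on $S_\xi$.

\emph{Step 4: from levels to distances.} The continuous function $P=(\min\{V,W\})_+/\Lip$ vanishes exactly on $S_\xi$. For all $t$:
\begin{equation}
    P(x(t))\le\frac{\dist(x_0,S_\xi)}{1+t},
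    \label{eq:P}
\end{equation}
trivially if $x(t)\in S_\xi$, and by \eqref{eq:key} otherwise. Put $\kappa(0)=0$ and:
\[
    \kappa(r)=r+\max_{z\in S_\beta}\frac{2r\,\dist(z,S_\xi)}{r+P(z)},\qquad r>0 .
\]
The quotient is jointly continuous and non-decreasing in $r$, so $\kappa$ is continuous and strictly increasing for $r>0$. As $r\downarrow0$, the quotient decreases to $0$ at every $z$, since its numerator vanishes wherever $P$ does. Dini's theorem gives $\kappa(r)\to0$, so $\kappa\in\K$. For $z\in S_\beta\setminus S_\xi$ and $r=P(z)$, the quotient equals $\dist(z,S_\xi)$. Thus $\dist(z,S_\xi)\le\kappa(P(z))$ on all of $S_\beta$, and \eqref{eq:KL} follows from \eqref{eq:P}.
\end{proof}

In \eqref{eq:key}, the term $V$ is responsible for stability and the term $tW$ for convergence. Finite escape is excluded, since solutions stay in the compact set $S_\beta$.

\subsection{Measurement Errors}\label{sct:meas}

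The smallest $\xi$ that satisfies \eqref{eq:cond} is:
\[
    \xi_*(\delta)=-\alpha^{-1}\big(-\zeta(\sigma(\delta))\big)\ge0 .
\]
The next statement is \cite[Theorem 2]{rcbf}, together with admissible values of its constants.

\begin{theorem}\label{thm:main}
Let $k$ be continuous and satisfy \eqref{eq:rcbf}, and let $S_\beta$ be compact, with $\beta>0$. There are thresholds $0<\epsilon_1<\epsilon_2$ for which the system \eqref{eq:cl} has the following properties:
\begin{enumerate}
    \item for $\delta\le\epsilon_1$, the set $S$ is forward invariant and asymptotically stable;
    \item for $\epsilon_1<\delta\le\epsilon_2$, the same is true of $S_\xi\subseteq S_\beta$ for some $\xi>0$.
\end{enumerate}
In both cases the region of attraction contains $S_\beta$. One may take any $0<\epsilon_1<\epsilon_2$ with $\xi_*(\epsilon_1)=0$ and $\xi_*(\epsilon_2)<\beta$, and any positive $\xi\in[\xi_*(\delta),\beta)$.
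\end{theorem}

\begin{proof}
Since $k$ is uniformly continuous on compact sets, all small $\delta$ satisfy $\sigma(\delta)\le\varepsilon$, and hence $\xi_*(\delta)=0$. So thresholds as described exist. As $\xi_*$ is non-decreasing, Theorem \ref{thm:decay} applies with $\xi=0$ when $\delta\le\epsilon_1$, and with any $\xi$ in the non-empty interval $[\xi_*(\delta),\beta)$ when $\delta\le\epsilon_2$. The function $b(s,t)=\kappa(s/(1+t))$ is of class $\KL$.
\end{proof}

\begin{remark}
The condition $\beta>0$ is implicit in \cite{rcbf}. If $S$ is compact, the intermediate value theorem shows that $h$ takes values in $(-\xi,0)$ for every $\xi>0$, so item 2 cannot hold with $\beta=0$. Item 1 with $\beta=0$ says only that a compact $S$ is forward invariant for small $\delta$, and this is still true. Define $\sigma$ using a compact neighborhood $N$ of $S$ in place of $S_\beta$. If $\sigma(\delta)\le\varepsilon$, Step 1 gives $F\ge-\alpha(h)>0$ on $N\setminus S$. Just after a last exit time from $S$, the function $h(x(\cdot))$ would then increase from $0$ while being negative, which is impossible.
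\end{remark}

\subsection{Extensions}

The same proof covers the tunable margins and the simultaneous actuation errors considered in Corollaries 2 and 3 of \cite{rcbf}. A tunable margin differs from \eqref{eq:rcbf} only where $h>0$.

\begin{corollary}
Theorem \ref{thm:decay} remains true if \eqref{eq:rcbf} is assumed only on $S_\beta\setminus S_\xi$. It also remains true for the input $k(\hat x)+d(t)$ with $\Vert d(t)\Vert\le\overline d$, provided that $\sigma(\delta)$ is replaced by $\sigma(\delta)+\overline d$ in \eqref{eq:cond}.
\end{corollary}

\begin{proof}
Steps 2 and 3 use \eqref{eq:FW} only on $S_\beta\setminus S_\xi$. For the second claim, replace $k(z+e)$ by $k(z+e)+d$ in the definition of $F$, and minimize over $\Vert d\Vert\le\overline d$ as well.
\end{proof}

\section{Comparison to the Original Proof}\label{sct:comparison}

The two proofs share the computation \eqref{eq:FW}. In addition to it, the proof in \cite{rcbf} bounds $\sigma$ by a class $\K$ function, shifts $h$ and $\alpha$, and applies the stability result of \cite{xu} to make $S_\beta$ invariant. It then invokes a theorem on actuation errors. That theorem has two cases, needs a second shift of $h$ and $\alpha$, and applies the result of \cite{xu} twice more. Steps 2--4 above replace all of this, along with the tangency, Lyapunov and smoothing results on which \cite{xu} relies.

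A proof by comparison would still need Step 2 to stay where \eqref{eq:FW} holds, and a counterpart of Step 4 to return to distances. In place of the single integration in Step 3, it would have to solve a scalar differential equation that need not be Lipschitz, justify the comparison, and extract a class $\KL$ function from the solutions.

We next check the constants. With $\sigma_\beta\ge\sigma$ of class $\K$, the proof in \cite{rcbf} uses:
\begin{gather*}
    \epsilon_1'=\sigma_\beta^{-1}(\varepsilon),\qquad
    \epsilon_2'=\sup\{\delta\ge0:\zeta(\sigma_\beta(\delta))\le-\alpha(-\beta)\},\\
    \xi'=-\alpha^{-1}\big(-\zeta(\sigma_\beta(\delta))\big).
\end{gather*}
It concludes that $S$ is asymptotically stable for $\delta\le\epsilon_1'$, and that $S_{\xi'}$ is asymptotically stable for $\epsilon_1'<\delta<\epsilon_2'$. Theorem \ref{thm:decay} contains both conclusions. From $\sigma\le\sigma_\beta$ we get $\xi_*(\epsilon_1')=0$ and $\xi_*(\delta)\le\xi'$, so it remains to see that $\xi'<\beta$ when $\delta<\epsilon_2'$. Choose $\delta'>\delta$ with $\zeta(\sigma_\beta(\delta'))\le-\alpha(-\beta)$, and put $\theta=\sigma_\beta(\delta)/\sigma_\beta(\delta')<1$. Since $\rho\ge0$, we have $\zeta(\theta d)\le\theta\zeta(d)$. Therefore $\zeta(\sigma_\beta(\delta))\le-\theta\alpha(-\beta)<-\alpha(-\beta)$, which says that $\xi'<\beta$.

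The proof in \cite{rcbf} also asserts that $S_\beta$ is invariant at the endpoint $\delta=\epsilon_2'$. The lemma used for this is stated for a locally Lipschitz closed loop and an inequality on all of $\R^n$, whereas $k$ is only continuous and \eqref{eq:FW} is known only on $S_\beta$. The following example shows that the endpoint assertion can fail, so the condition $\xi<\beta$ in Theorem \ref{thm:decay} cannot be weakened to $\xi\le\beta$. The statement of \cite[Theorem 2]{rcbf} is unaffected, since it does not prescribe $\epsilon_2$.

\begin{example}
Take $n=m=1$, $\U=\R$, $g=1$, $h(x)=1-x^2$, $\alpha(r)=r$, and:
\[
    f(x)=-2x-(x-3)_+,\qquad k(x)=x+\sqrt{(x-4)_+},\qquad \rho(y)=\tfrac12y+\tfrac3{16}y^2 .
\]
Since $\sqrt{(x-4)_+}\le(x-3)_+$, and both vanish for $x\le3$, the left side of \eqref{eq:rcbf} is at least $1+x^2$. Moreover $1+x^2-\rho(2|x|)=(1-|x|/2)^2\ge0$, so \eqref{eq:rcbf} holds. For $\beta=3$ we have:
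\[
    S_\beta=[-2,2],\qquad \sigma(\delta)=\delta+\sqrt{(\delta-2)_+},\qquad \zeta(d)=\tfrac43\big(d-\tfrac12\big)_+^2 .
\]
We may take $\sigma_\beta=\sigma$, and then $\epsilon_2'=2$, because $\zeta(\sigma(2))=3=-\alpha(-\beta)$. With $\hat x=x+2$, the closed loop on $[2,3]$ is $\dot x=\sqrt{x-2}-(x-2)$. It has the solution:
\[
    x(t)=2+\big(1-e^{-t/2}\big)^2,
\]
which starts in $S_\beta$, leaves it immediately, and converges to $3\notin S_\beta$.
\end{example}

\section{Conclusion}

We have given a direct proof of the R-CBF theorem of \cite{rcbf} under its original hypotheses, a continuous controller and a compact superlevel set. After the pointwise estimate of the derivative, a last-exit argument and one integration give \eqref{eq:key}. The stability of both the safe set and the inflated sets follows from this inequality.

\end{document}
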